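\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ug}{\underline{\gamma}}

\title[Capital guarantees under gap risk]{Optimal investment, consumption and life insurance under gap risk: exact CPPI near the floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal investment, consumption and life insurance when wealth must stay above an exogenous floor and price jumps limit leverage. The coefficients are bounded and may be random, but are independent of the noise driving the returns. Relative risk aversion is bounded above and away from zero, and income and interest exceed the growth of the floor. For one stock with a positive risk premium, we prove that on a band above the floor the optimal strategy is exactly constant proportion portfolio insurance (CPPI). Its multiplier is the reciprocal of the worst jump, whatever the utility, the volatility and the jump intensity. For several stocks the multiplier solves a linear program, provided that this program has a sharp maximum. For one L\'evy stock and deterministic Lipschitz data, an equivalent martingale measure supports the optimal plan if and only if the worst jump is an atom of the L\'evy measure. In that case of a single L\'evy stock, with power utility, nonzero volatility and no traded options, the option based rule is never optimal, whether or not there is an atom.
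\end{abstract}

\maketitle

\section{Introduction}

Life insurance entered the consumption-investment problem of Merton \cite{Merton} with the work of Richard \cite{Richard}. A floor on wealth was added, in complete markets, by He and Pag\`es \cite{HP} and El Karoui and Jeanblanc-Picqu\'e \cite{EJ}. El Karoui {\it et al.} \cite{EJL} proved the optimality of option based portfolio insurance (OBPI), which combines the unconstrained optimal portfolio with an American put. Kronborg and Steffensen \cite{KS} carried this method over to life insurance. The competing rule is constant proportion portfolio insurance (CPPI). It invests a multiple of the \emph{cushion}, that is, of the excess of wealth over the floor. Its classical justification requires a specially chosen utility function (Black and Perold \cite{BP}). In models with jumps it is usually taken as given, and one studies its risk of breaching the floor (Cont and Tankov \cite{CT}).

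Guambe and Kufakunesu \cite{GK} asked for the optimal insured strategy in a market with jumps and stochastic volatility. They proposed OBPI, with the put priced under the optimal martingale measure of the unconstrained problem. However, the put is not traded in their market and need not be replicable. The most general result that we know, due to Mostovyi and S\^irbu \cite{MS}, gives existence and a dual characterization by a supermartingale deflator. It does not identify the portfolio, nor decide whether a martingale measure can be used.

In this paper we identify the portfolio near the floor. Suppose that one stock has risk premium $b(t)>0$ and worst relative jump $-\ug(t)$, with $\ug$ bounded away from zero. Let $k$ be the floor. We prove that the optimal wealth $X$ and the optimal amount $\pi$ in the stock satisfy
\begin{equation}\label{rule}
\pi(t)=\frac{X(t-)-k(t)}{\ug(t)}\qquad\text{whenever}\qquad X(t-)-k(t)<c_0\,b(t)^2(T-t)^2 ,
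\end{equation}
for a constant $c_0>0$. This is an identity, not an asymptotic formula. The multiplier does not depend on preferences or on the volatility, and the band does not shrink when crashes become rare. Theorem \ref{main} is the version for several stocks. We assume an exogenous floor whose growth is exceeded by income and interest, relative risk aversion bounded above and away from zero, and bounded coefficients driven by an environment that is independent of the return noise. No Markov property is needed, the volatility may vanish, and the jumps may have infinite variation.

For one L\'evy stock and deterministic Lipschitz data we also settle when the martingale method applies. Optimal marginal utility is a martingale density times a nonincreasing process if and only if the worst jump is an atom of the L\'evy measure (Theorem \ref{measure}). This holds for the Poisson jumps of \cite{GK}, and fails for every L\'evy measure with a density. Even in the first case the measure is not that of the unconstrained problem. For power utility and nonzero volatility, the consumption rule of \cite[Theorem 4.2]{GK} is not optimal for any initial wealth above the floor (Corollary \ref{obpi}).

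The economic idea behind \eqref{rule} is that a poor investor with income is almost risk neutral, so that a leverage constraint binds. It is due to Roche {\it et al.} \cite{RTY}, for power utility and margin requirements in a diffusion market, and to Liu \cite{Liu}, for a solvency constraint in one period. See also Grossman and Vila \cite{GV}. These are the closest results that we know. Here the constraint is created by the jumps, and exactness requires a pointwise bound on the risk aversion of a value function that is not known to be smooth. Our main estimate is that this risk aversion is at most of the order of the square root of the cushion (Proposition \ref{neutral}). Its proof refines the scaling argument used for risk aversion bounds by Kramkov and S\^irbu \cite{KrS}. The constraints induced by jumps, and their effect on optimal martingale measures without a floor, are studied by Nutz \cite{Nutz}.

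Section 2 sets out the model. Section 3 studies the marginal value of the cushion. Section 4 contains the main results, and Section 5 concludes with the cases left open.

\section{The Financial Model}

We work on a product of two probability spaces. The first carries a filtration $\mathbb G=(\mathcal G_t)_{t\le T}$, which we call the \emph{environment}. The second carries a multidimensional Brownian motion $W$ and an independent Poisson random measure $N$ with $\sigma$-finite intensity $dt\,\nu(d\xi)$. Let $\tilde N$ be the compensated measure. Let $(\F_t)$ be the usual augmentation of the filtration generated by $\mathbb G$, $W$ and $N$, with $\F_0$ trivial. We write $\E_t$ for $\E[\,\cdot\mid\F_t]$. For processes, ``a.e.'' refers to $dt\otimes d\PP$, or to $dt\otimes d\PP\otimes d\nu$.

There are a bank account with rate $r$ and $d$ stocks, with $dS^i/S^i_-=r\,dt+dR^i$ and
\begin{equation}\label{returns}
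dR_t=b_t\,dt+\sigma_t\,dW_t+\int\gamma_t(\xi)\,\tilde N(dt,d\xi).
\end{equation}
No option is traded. The policyholder has force of mortality $\mu$, time preference $\rho$ and labor income $\ell$. She chooses the consumption $c$, the sum insured $p$ and the amounts $\pi$ in the stocks. As in \cite{GK}, her wealth satisfies
\[
dX=\bigl[(r+\mu)X+\ell-c-\mu p\bigr]dt+\pi\cdot dR .
\]
With $\Gamma_t=\exp(-\int_0^t(\rho+\mu)\,ds)$, she maximizes
\[
\E\Bigl[\int_0^T\Gamma_t\bigl(U_1(c_t)+\mu_tU_2(p_t)\bigr)dt+\Gamma_TU_3(X_T)\Bigr]
\quad\text{subject to}\quad X_t\ge k_t,\ \ t\in[0,T].
\]
The floor $k$ is absolutely continuous, does not depend on her decisions, and has $k_T\ge0$.

Put $B_t=\exp(\int_0^t(r+\mu)\,ds)$. The discounted cushion, investment, spending and free income are
\[
C=\frac{X-k}{B},\qquad H=\frac{\pi}{B},\qquad e=\frac{c+\mu p}{B},\qquad \iota=\frac{\ell+(r+\mu)k-k'}{B}.
\]
Define
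\[
u(t,e)=\Gamma_t\max\{U_1(c)+\mu_tU_2(p):c+\mu_tp=B_te\},\qquad v(x)=\Gamma_TU_3(k_T+B_Tx).
\]
The problem becomes that of maximizing
\begin{equation}\label{problem}
J=\E\Bigl[\int_0^Tu(t,e_t)\,dt+v(C_T)\Bigr],\qquad\text{where}\quad dC=(\iota-e)\,dt+H\cdot dR,\quad C_0=x>0 .
\end{equation}

\begin{definition}
A \emph{plan} is a pair $(H,e)$ such that $H$ is predictable, $e\ge0$ is progressive, $\int(|H|^2+e)\,dt<\infty$ a.s., and $C\ge0$. Plans started at a later time are defined in the same way. We set $J=-\infty$ if the negative part of the utility is not integrable.
\end{definition}

Where $C_->0$, we call $m=H/C_-$ the \emph{multiplier}. A jump must not make $C$ negative. By the compensation formula, $m$ therefore lies a.e.\ in the closed convex set
\[
\mathcal C_t=\{m\in\mathbb R^d:\ 1+m\cdot\gamma_t(\xi)\ge0\ \text{ for $\nu$-a.e. }\xi\}.
\]
We assume the following, for constants $K\ge1$ and $0<a\le K$. A prime on $u$ denotes the derivative in $e$.
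\begin{itemize}
\item[$\bf(A_1)$] The coefficients $b,\sigma,\gamma$ are $\mathbb G$-predictable, and $|b|+|\sigma|^2+\int|\gamma|^2d\nu\le K$.
\item[$\bf(A_2)$] (Gap risk.) Every $m\in\mathcal C_t$ with $m\cdot b_t\ge0$ satisfies $|m|\le K$.
\item[$\bf(A_3)$] The function $u$ is $\mathbb G$-progressive and $v$ is $\mathcal G_T$-measurable. Both are $C^2$ on $(0,\infty)$, with positive derivative, and are extended to $0$ by their limits. Moreover $u'(t,1),v'(1)\in[1/K,K]$ and
\[
\frac1K\le-\frac{e\,u''(t,e)}{u'(t,e)}\le a,\qquad 0<-\frac{x\,v''(x)}{v'(x)}\le a .
\]
\item[$\bf(A_4)$] The process $\iota$ is $\mathbb G$-progressive with values in $[1/K,K]$. With $y_t:=u'(t,\iota_t)$, the process $y_t+Kt$ is a right-continuous submartingale.
\end{itemize}
We normalize $u(t,1)=v(1)=0$. Note that $y$ is bounded above and away from zero, and that $u'(t,0)=\infty$.

By $\bf(A_2)$, the linear program
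\begin{equation}\label{LP}
\text{maximize }\ m\cdot b_t\ \text{ over }\ m\in\mathcal C_t
\end{equation}
has a solution. We fix a predictable one, $m^*_t$, so that $|m^*|\le K$. Its \emph{sharpness} is
\[
\beta_t=\inf\Bigl\{\frac{(m_t^*-m)\cdot b_t}{|m_t^*-m|}:\ m\in\mathcal C_t,\ m\ne m_t^*\Bigr\}\ge0 .
\]
For $d=1$, let $\ug_t=-\operatorname{ess\,inf}_\nu\gamma_t$. If $b_t>0$ and $\ug_t\ge1/K$, then $\bf(A_2)$ holds, $m_t^*=1/\ug_t$ and $\beta_t=b_t$.

\medskip
\noindent{\bf Remark.} Conditions $\bf(A_3)$ and $\bf(A_4)$ hold if the $U_i$ have relative risk aversion between two positive constants, the functions $r,\mu,\rho,\ell,k'$ are deterministic and Lipschitz, and $\iota>0$ on $[0,T]$. They also allow random interest, mortality and income. The market of \cite{GK} has $d=1$, Lebesgue measure $\nu$ on $[0,\infty)$, and $\gamma_t(\xi)=\gamma(t,Z_t)\one_{\{\xi\le\lambda(t)\}}$ for a factor $Z$. With bounded coefficients, it satisfies $\bf(A_1)$ if $Z$ is independent of the noise of the stock, or if the coefficients do not depend on $Z$.

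\section{The marginal value of the cushion}

Fix $n\ge K$ and put $\mathcal B_s=\{m\in\mathcal C_s:|m|\le n\}$. A plan is \emph{bounded} if $H=mC_-$ for a predictable $\mathcal B$-valued process $m$. We take $m=0$ on $\{C_-=0\}$. We first optimize over bounded plans, and remove this restriction in Proposition \ref{unrestricted}. The symbol $K'$ denotes constants that depend only on $K$, $T$ and $n$.

\begin{lemma}\label{value}
Let $t<T$. There is a $\mathcal G_t$-measurable, concave and strictly increasing random function $V_t$ on $[0,\infty)$ with the following property. For every nonnegative $\chi\in L^2(\F_t)$, the maximum of $\E_t[\int_t^Tu(s,e_s)ds+v(C_T)]$ over bounded plans with $C_t=\chi$ is attained and equals $V_t(\chi)$. For each $x\ge0$, the random variable $V_t(x)$ is bounded.
\end{lemma}

\begin{proof}
Since $e\ge0$, It\^o's formula and Gronwall's lemma give $\E_tC_s^2\le K'(1+\chi^2)$. Hence $H$, $C_T$ and $\int e\,ds$ are bounded in $L^2$, uniformly over bounded plans. By $\bf(A_3)$, $v(x)\le Kx$, and $u(s,e)/e\to0$ uniformly as $e\to\infty$. So the positive parts of the utilities are uniformly integrable, and the conditional utility is at most $K'(1+\chi)$. The plan $(0,\iota/2)$ has utility bounded below.

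The set $\{(x,H):x\ge0,\ H\in x\mathcal B_s\}$ is a closed convex cone, and it is stable under increasing $x$. Take a sequence that maximizes the unconditional expected utility. By the theorems of Mazur and Koml\'os we may pass to convex combinations such that $H^j\to H$ in $L^2$ and a.e., the integrals $\int H^j\cdot dR$ converge uniformly a.s., and $e^j\to e$ a.e. By Fatou's lemma, the cushion of $(H,e)$ satisfies $C\ge\limsup_jC^j$. Thus $(H,e)$ is a bounded plan, and it is a maximizer by the reverse Fatou lemma.

Plans can be pasted along sets of $\F_t$. So this plan also maximizes the conditional utility, and the maxima for $\chi$ and $\chi'$ agree on $\{\chi=\chi'\}$. The maximum is concave and strictly increasing in $\chi$. Define $V_t$ at rational $x\ge0$ and extend it continuously to $(0,\infty)$. Squeezing $\chi$ between rational-valued variables that vanish on $\{\chi=0\}$ shows that the maximum is $V_t(\chi)$.

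Finally, let $\chi$ be constant, and average the optimal plan over the path of $(W,N)$ on $[0,t]$. The dynamics are linear and the constraints are convex, and neither they nor the utilities depend on that path. By the stochastic Fubini theorem and Jensen's inequality, the average is again an optimal bounded plan. It depends only on the environment and on the increments of $(W,N)$ after $t$. Hence its conditional utility is $\mathcal G_t$-measurable.
\end{proof}

Put $V_T=v$. Concatenation of plans gives, for $s<s'\le T$,
\begin{equation}\label{dpp}
V_s(C_s)\ge\E_s\Bigl[\int_s^{s'}u(l,e_l)\,dl+V_{s'}(C_{s'})\Bigr],
\end{equation}
with equality for an optimal plan. From now on, $(C,m,e)$ denotes an optimal bounded plan started at a time $t<T$ from a constant $x>0$.

To estimate the curvature of $V_t$, we mark a fraction $\theta$ of the cushion and scale only the marked money. Let $\tau$ be the first zero of $C$, with $\tau=\infty$ if there is none. Since $C_{s-}=0$ implies $C_s=0$, the cushion is locally bounded away from zero before $\tau$. For $\varepsilon\in(0,1]$, solve pathwise
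\begin{equation}\label{theta}
C\,\theta'=-(\theta\wedge\varepsilon)\,\iota-(\theta-\varepsilon)^+(\iota-e)^+,\qquad\theta_t=1,
\end{equation}
before $\tau$, and put $\theta=0$ from $\tau$ on. Then $\theta$ is nonincreasing, with values in $[0,1]$. The marked cushion and the marked spending are
\[
F=\theta C,\qquad f=(\theta\wedge\varepsilon)\,e+(\theta-\varepsilon)^+(e-\iota)^+ .
\]
Integration by parts gives
\begin{equation}\label{marked}
dF=F_-\,m\cdot dR-f\,ds,\qquad F_t=x,\qquad 0\le F\le C,\qquad0\le f\le e .
\end{equation}
Define a random measure and a weight on $[t,T]$ by
\[
\Pi(ds)=u'(s,e_s)f_s\,ds+v'(C_T)F_T\,\delta_T(ds),\qquad q_s=f_s/e_s\ \ (s<T),\qquad q_T=\theta_T .
\]
Here $\delta_T$ is the unit mass at $T$, and $0/0=\infty\cdot0=0$.

\begin{lemma}\label{scaling}
We have $xV_t'(x)=\E_t\Pi([t,T])$. Let $\kappa$ be a continuous function on $(0,\infty)$. Suppose that for each $x>0$ some choice of $\varepsilon$ gives $a\,\E_t\int q\,d\Pi\le\kappa(x)\,xV'_t(x)$. Then, a.s., $V'_t$ is locally Lipschitz on $(0,\infty)$ and
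\begin{equation}\label{rra}
0\le-xV_t''(x)\le\kappa(x)V_t'(x)\qquad\text{for almost every }x .
\end{equation}
In particular, \eqref{rra} holds with $\kappa\equiv a$.
\end{lemma}

\begin{proof}
We have $e\,u'(s,e)\le2^a(u(s,2e)-u(s,e))$, and likewise for $v$. Hence
\begin{equation}\label{integrable}
\E\Bigl[\int_t^Te_su'(s,e_s)\,ds+C_Tv'(C_T)\Bigr]<\infty .
\end{equation}
For $|h|\le1/2$, \eqref{marked} shows that $(C+hF,m,e+hf)$ is a bounded plan started from $x(1+h)$. Between $e$ and $e+hf$ we have $|u''|\le a(1-|h|)^{-a-1}u'(s,e)/e$, and a similar bound holds for $v$. By Taylor's formula,
\[
V_t(x(1+h))\ge V_t(x)+h\,\E_t\Pi([t,T])-\frac{h^2}{2(1-|h|)^{a+1}}\,a\,\E_t\int q\,d\Pi .
\]
As $V_t$ is concave, the first claim follows.

Under the hypothesis, add the inequalities for $h$ and $-h$, with $x$ and $h$ rational. The second difference quotients of $V_t$ are then locally bounded below, so $V_t'$ is locally Lipschitz. The resulting inequality extends to all $x$ by continuity, and $h\to0$ gives \eqref{rra}. The last claim holds because $q\le1$.
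\end{proof}

We turn to the first order conditions. At $0$, the symbol $V_s'$ means the right derivative. For a strictly positive c\`adl\`ag supermartingale $Y$, write its Doob--Meyer decomposition as $dY=dM-Y_-\,dA$. Define $\zeta$ by $d\langle Y^c,W\rangle=Y_-\zeta\,ds$. Let $\psi\ge0$ be the predictable function such that
\[
\E\int\phi\,\frac{Y}{Y_-}\,dN=\E\iint\phi\,\psi\,d\nu\,ds
\]
for all predictable $\phi\ge0$ (see \cite[Section III.3c]{JS}). For a multiplier $\tilde m$, put
\begin{equation}\label{L}
L(\tilde m)=\tilde m\cdot b+\tilde m\cdot\sigma\zeta+\int(\psi-1)\,\tilde m\cdot\gamma\,d\nu .
\end{equation}

\begin{lemma}\label{foc}
There is a strictly positive c\`adl\`ag supermartingale $Y$ on $[t,T]$ such that $Y_s=V_s'(C_s)$ a.s.\ for $s=t$, for $s=T$, and for all but countably many other $s$. Moreover:
\begin{itemize}
\item[(i)] $u'(s,e_s)=Y_s$ a.e.;
\item[(ii)] for every predictable $\mathcal B$-valued $\tilde m$, the integral in \eqref{L} converges absolutely a.e., and $dA\ge L(\tilde m)\,ds$;
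\item[(iii)] $dA=L(m)\,ds$ on $\{C_->0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $Y^0_s=V_s'(C_s)>0$. At time $s$, add an amount $h$ and invest it with multiplier $\tilde m$ until $s'$. Use \eqref{dpp}, divide by $h$, and let $h\downarrow0$. By monotone convergence, $Y^0\tilde G$ is a supermartingale, where $\tilde G=\mathcal E(\int_t^\cdot\tilde m\cdot dR)$. In particular so is $Y^0$, and its initial value is bounded. Let $Y$ be its process of right limits along the rationals, with $Y_T=Y_T^0$. Then $Y$ and $Y\tilde G$ are c\`adl\`ag supermartingales. Also $Y_s\le Y^0_s$, with equality for all but countably many $s$. Since $Y_T>0$, both $Y$ and $Y_-$ are strictly positive.

(i) Let $0\le\phi\le1$ be progressive. Reduce spending by $h\phi e$ until $s'$, and keep the savings in the bank until $s'$. Then \eqref{dpp} and \eqref{integrable} give
\[
\E\int_t^{s'}\phi_se_s\bigl(u'(s,e_s)-Y^0_{s'}\bigr)ds\ge0 .
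\]
Since $u'(s,0)=\infty$, we get $u'(s,e_s)\ge\E_sY^0_{s'}$ for almost every $s<s'$. Letting $s'\downarrow s$ through the rationals gives $u'(s,e_s)\ge Y_s$ a.e.

On the other hand, an amount added at time $s$ can be spent evenly over $[s,s+\eta]$. Hence $\E Y^0_s\ge\eta^{-1}\int_s^{s+\eta}\E u'(l,e_l)\,dl$. So $\E Y_s\ge\E u'(s,e_s)$ for almost every $s$, and (i) follows.

(ii) Replace $\tilde m$ by $h\tilde m$ with $0<h<1$, so that $\tilde G$ is strictly positive. Then
\[
\frac{d(Y\tilde G)}{Y_-\tilde G_-}=\frac{dM}{Y_-}-dA+h\,\tilde m\cdot dR+\frac{h\,\tilde m\cdot d[Y,R]}{Y_-}.
\]
All terms but the last are special semimartingales. So the last has locally integrable variation, and its compensator is $h(L(\tilde m)-\tilde m\cdot b)\,ds$. The supermartingale property gives $dA\ge hL(\tilde m)\,ds$. Let $h\uparrow1$.

(iii) Put $\Xi=YC+\int_t^\cdot Y(e-\iota)\,ds$. The process $\Xi+\int Y_-C_-(dA-L(m)\,ds)$ is a local martingale. By (ii) it is bounded below by the integrable variable $-\int_t^TY\iota\,ds$. Therefore
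\begin{equation}\label{slack}
\E_t\Xi_T+\E_t\int_t^TY_-C_-\bigl(dA-L(m)\,ds\bigr)\le xY_t\le xV_t'(x).
\end{equation}
The plan $((1-h)C,\,m,\,e+h(\iota-e))$ starts from $(1-h)x$. Compare its utility with $V_t((1-h)x)$ and let $h\downarrow0$. By (i), \eqref{integrable} and monotone convergence, $\E_t\Xi_T\ge xV_t'(x)$. So the integral in \eqref{slack} vanishes, and $Y_t=V_t'(x)$.
\end{proof}

The next lemma uses the independence of the environment. It says that returns act on $Y$ only through the cushion. We write
\[
w=\sigma^\top m,\qquad j=m\cdot\gamma\ge-1 .
\]

\begin{lemma}\label{cov}
Let $t<T'\le T$, and suppose that $V_s$ satisfies \eqref{rra} for all $s<T'$. Then, a.e.\ on $\{C_->0,\ s<T'\}$,
\begin{equation}\label{zeta}
|\zeta|\le\kappa(C_-)|w|,\qquad\zeta\cdot w\le0,
\end{equation}
\begin{equation}\label{psi}
\psi\ \text{ lies between }\ 1\ \text{ and }\ \exp\Bigl(-\int_{C_-}^{C_-(1+j)}\frac{\kappa(z)}z\,dz\Bigr).
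\end{equation}
If $\kappa(z)/z$ is integrable at $0$, then also $\psi=1$ a.e.\ on $\{C_-=0,\ s<T'\}$.
\end{lemma}

\begin{proof}
Call $s$ regular if $Y_s=V'_s(C_s)$ a.s. Since $Y_s$ is finite, we then have $V_s'(0)=V_s'(0+)$ on $\{C_s=0\}$. Let $I\subset[t,T')$ be a compact interval with regular endpoints. Take partitions $(s_i)$ of $I$ by regular times, with mesh tending to $0$, and write $\Delta_i$ for increments. On $\{C_{s_i}>0\}$,
\begin{equation}\label{split}
\Delta_i\log Y=\Theta_i+\log\frac{V'_{s_{i+1}}(C_{s_{i+1}})}{V'_{s_{i+1}}(C_{s_i})},\qquad\text{where}\quad\Theta_i=\log\frac{V'_{s_{i+1}}(C_{s_i})}{Y_{s_i}} .
\end{equation}
Put $\Theta_i=0$ elsewhere, and let $\Theta$ equal $\Theta_i$ on $(s_i,s_{i+1}]$. By \eqref{rra}, the second summand in \eqref{split} lies between $0$ and $-\int_{C_{s_i}}^{C_{s_{i+1}}}\kappa(z)\,dz/z$. Hence $\Theta_s\to0$ at every time $s$ at which $Y$ and $C$ are continuous and $C_s>0$.

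By Lemma \ref{value}, $\Theta$ is predictable in the filtration $(\F_s\vee\mathcal G_T)$. In that filtration $W$ is still a Brownian motion, and $N$ has the same compensator.

{\it Jumps.} If $\nu(E_0)<\infty$, then
\[
\E\int_{I\times E_0}(|\Theta|\wedge1)\one_{\{C_->0\}}\,dN=\nu(E_0)\,\E\int_I(|\Theta|\wedge1)\one_{\{C_->0\}}\,ds\longrightarrow0 .
\]
Along a subsequence, therefore, $\Theta\to0$ at all points of $N$ in $I$ with $C_->0$. Passing to the limit in \eqref{split} shows that $Y/Y_-$ obeys the bounds \eqref{psi} at these points. The bounds are predictable, so $\psi$ obeys them too.

If $\kappa(z)/z$ is integrable at $0$, then $V_s'(0+)<\infty$. We can then define $\Theta_i$ by \eqref{split} on $\{C_{s_i}=0\}$ as well, using this limit. The same argument now applies on $\{C_-=0\}$, where $C$ does not jump.

{\it Brownian part.} Work on the event $\Omega_0=\{x_1\le C\le x_2\text{ on }I\}$, where $x_1>0$. There
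\[
\Delta_i\log Y=\Theta_i-a_i\Delta_iC,\qquad0\le a_i\le\bar a:=\max_{x_1\le z\le x_2}\kappa(z)/z .
\]
Let $O=\int\phi\cdot dW$, with $\phi$ predictable and locally bounded. On $\Omega_0$ the processes $\Theta$ are pathwise uniformly bounded, so $\int_I|\Theta\phi|^2ds\to0$. Hence $\sum\Theta_i\Delta_iO=\int_I\Theta\phi\cdot dW\to0$ in probability on $\Omega_0$.

Let $C^c=\int C_-w\cdot dW$. The process $C-C^c$ is the sum of a process of finite variation and a martingale with arbitrarily small quadratic variation. Since $O$ is continuous, $\sum|\Delta_i(C-C^c)||\Delta_iO|\to0$ in probability. We conclude that, in probability on $\Omega_0$,
\[
\int_I\zeta\cdot\phi\,ds=\lim\sum\Delta_i\log Y\,\Delta_iO=-\lim\sum a_i\,\Delta_iC^c\,\Delta_iO .
\]
The choice $O=C^c$ gives $\int_IC_-\zeta\cdot w\,ds\le0$. For a constant unit vector $\phi$, the Cauchy--Schwarz inequality gives
\[
\Bigl|\int_I\zeta\cdot\phi\,ds\Bigr|\le\bar a\,|I|^{1/2}\Bigl(\int_IC_-^2|w|^2ds\Bigr)^{1/2}.
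\]
Let $I,x_1,x_2,\phi$ range over countable dense families. Differentiating at Lebesgue points at which $C$ is continuous and positive gives \eqref{zeta}.
\end{proof}

\begin{proposition}\label{unrestricted}
The optimal multiplier satisfies $m\cdot b\ge0$ and $|m|\le K$ a.e. With $G=\mathcal E(\int_t^\cdot m\cdot dR)$, the process $\exp(-K's)\,Y_sG_s^2$ is a supermartingale. For $t=0$, the plan is the unique maximizer of \eqref{problem} among all plans.
\end{proposition}

\begin{proof}
Lemma \ref{cov} with $\kappa\equiv a$ gives $\zeta\cdot w\le0$ and $(\psi-1)j\le0$. Thus $m\cdot b\ge L(m)\ge0$ on $\{C_->0\}$, by Lemma \ref{foc}(iii). Now $\bf(A_2)$ gives $|m|\le K$.

By It\^o's formula and Lemma \ref{foc}(iii), the drift rate of $YG^2$ on $\{C_->0\}$ is $Y_-G_-^2$ times
\[
m\cdot b+|w|^2+\int j^2d\nu+\zeta\cdot w+\int(\psi-1)\,j\,(1+j)\,d\nu .
\]
The last integrand is bounded in absolute value by $|\psi-1||j|+j^2$, so it is integrable. The last two terms are nonpositive, and the others are bounded. On $\{C_-=0\}$ we have $m=0$, and the drift is $-Y_-G_-^2\,dA$. This proves the supermartingale property.

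Since $|m|\le K$, the value $V_0(x)$ does not depend on $n\ge K$. Let $(\bar H,\bar e)$ be any plan with $J>-\infty$, and let $\bar C$ be its cushion. We show that $J\le V_0(x)$. By concavity, it suffices to do so after mixing it with the plan $(0,\iota)$ with a small weight $h$. So we may assume that $\bar C\ge hx$ and $\bar e\ge h\iota$.

Put $H^i=\bar H\one_{\{|\bar H|\le i\}}$. The integrals $\int(H^i-\bar H)\cdot dR$ tend to $0$ uniformly in probability. Follow $(H^i,\bar e)$ up to and including the first time at which this integral exceeds $hx/2$ in absolute value, and follow $(0,\iota)$ afterwards. Each jump of the new cushion is either zero or the jump of $\bar C$, so the new cushion is always at least $hx/2$. This plan is therefore bounded for some $n$. Its utility is bounded below, uniformly in $i$, and converges in probability to that of $(\bar H,\bar e)$. Fatou's lemma gives $J\le V_0(x)$.

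By strict concavity, two maximizers have the same $e$ and the same $C_T$. If one had the larger cushion at some time on a nonnull set, switching there to the trades of the other would increase $C_T$. So the cushions agree. The difference $H'$ of the investments then satisfies $H'\cdot\gamma=0$ and $H'\cdot b=0$ a.e. Applying $\bf(A_2)$ to all multiples of $H'$ gives $H'=0$.
\end{proof}

From now on we take $n=K$, so that all constants depend only on $K$ and $T$.

\section{The restricted control problem}

We first show that a policyholder near the floor spends little more than her free income.

\begin{lemma}\label{spending}
Along an optimal plan, $(e_s-\iota_s)^+/e_s\le K'\sqrt{C_s}/(T-s)$ a.e.
\end{lemma}

\begin{proof}
We claim that, for all $t<T$ and $x>0$,
\begin{equation}\label{lower}
V_t'(x)\ge y_t\Bigl(1-\frac{K'\sqrt x}{T-t}\Bigr).
\end{equation}
We may assume $x<1$. For the optimal plan from $(t,x)$, let
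\[
\tau_1=\inf\{s\ge t:\ Y_s\ge(1-\sqrt x)\,y_s\}\wedge T .
\]
Before $\tau_1$ we have $u'(s,e)<(1-\sqrt x)u'(s,\iota)$. By $\bf(A_3)$, this gives $e/\iota\ge(1-\sqrt x)^{-1/a}\ge1+\sqrt x/a$, so that $e-\iota\ge\sqrt x/K^2$. Since $m\cdot b\le K^2$, the process
\[
\exp(-K^2s)\,C_s+\int_t^s\exp(-K^2l)\,(e_l-\iota_l)\,dl
\]
is a supermartingale. Hence $\E_t(\tau_1-t)\le K'\sqrt x$, and $\PP(\tau_1=T\mid\F_t)\le K'\sqrt x/(T-t)$. By right-continuity, $Y_{\tau_1}\ge(1-\sqrt x)y_{\tau_1}$ on $\{\tau_1<T\}$. Using $\bf(A_4)$, we get
\[
V_t'(x)\ge\E_tY_{\tau_1}\ge(1-\sqrt x)\bigl(y_t-K\,\E_t(\tau_1-t)-K'\,\PP(\tau_1=T\mid\F_t)\bigr).
\]
Since $y$ is bounded away from zero, this proves \eqref{lower}. By concavity, \eqref{lower} also holds at $x=0$.

If $e_s>\iota_s$, then $\bf(A_3)$ gives $Y_s/y_s\le(\iota_s/e_s)^{1/K}$. Therefore $1-\iota_s/e_s\le K(1-Y_s/y_s)$. It remains to apply \eqref{lower} at $(s,C_s)$.
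\end{proof}

The key estimate says that the policyholder becomes risk neutral at the floor.

\begin{proposition}\label{neutral}
There is a constant $K_1$, depending only on $K$ and $T$, such that for each $t<T$, a.s.,
\[
-\frac{xV_t''(x)}{V_t'(x)}\le\frac{K_1\sqrt x}{T-t}\qquad\text{for almost every }x>0 .
\]
\end{proposition}

\begin{proof}
We verify the hypothesis of Lemma \ref{scaling}. Since $q\le1$, only $x<1$ needs an argument. Take $\varepsilon=\sqrt x$ in \eqref{theta}. Put $\eta=(T-t)/2$ and $G_s^*=\sup_{t\le l\le s}G_l$. The process $G$ is positive before $\tau$, because a jump that takes $G$ to zero also takes $C$ to zero.

{\it Step 1: a pathwise bound on $q$.} As long as $\theta>\varepsilon$, the process $P=(\theta-\varepsilon)C$ satisfies
\[
dP=P_-\,m\cdot dR-\bigl[\varepsilon\iota+(\theta-\varepsilon)(e-\iota)^+\bigr]ds .
\]
Hence $0\le P_s/G_s\le x-\varepsilon\int_t^s(\iota_l/G_l)\,dl$. Thus
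\begin{equation}\label{path}
\theta_s>\varepsilon\quad\Longrightarrow\quad(\theta_s-\varepsilon)C_s\le xG_s\quad\text{and}\quad G^*_s\ge\frac{s-t}{K\sqrt x}.
\end{equation}
For $s\le t+\eta$, Lemma \ref{spending} and the first bound in \eqref{path} give
\[
q_s\le\varepsilon+\frac{K'}{\eta}(\theta_s-\varepsilon)^+\sqrt{C_s}\le\sqrt x+\frac{K'}{\eta}\sqrt{xG_s^*}.
\]
For $s>t+\eta$, including $s=T$, we use $q_s\le\theta_s$ and the second bound in \eqref{path}. Altogether, $\Pi$-a.e.,
\begin{equation}\label{qbound}
q_s\le\sqrt x+\frac{K'}{\eta}\sqrt{xG^*_s}+\one_{\{G_s^*>\eta/(K\sqrt x)\}} .
\end{equation}

{\it Step 2: the tail of $G^*$ under $\Pi$.} By \eqref{marked}, $F\le xG$. By Lemma \ref{foc}, the process $YF+\int_t^\cdot Yf\,ds$ is a nonnegative local martingale, and $\Pi(ds)=Yf\,ds+Y_TF_T\,\delta_T(ds)$. For $z>0$, let $\tau_z$ be the first time at which $G$ exceeds $z$. Optional sampling and Proposition \ref{unrestricted} give
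\begin{align*}
\E_t\Pi(\{s:G^*_s>z\})&\le\E_t\bigl[Y_{\tau_z}F_{\tau_z}\one_{\{\tau_z\le T\}}\bigr]\\
&\le\frac xz\,\E_t\bigl[Y_{\tau_z}G_{\tau_z}^2\one_{\{\tau_z\le T\}}\bigr]\le\frac{K'}z\,xV_t'(x).
\end{align*}
The total mass $\E_t\Pi([t,T])$ is $xV_t'(x)$. Integrating the tail bound gives $\E_t\int\sqrt{G^*}\,d\Pi\le K'xV_t'(x)$. Inserting these estimates in \eqref{qbound}, we obtain
\[
\E_t\int q\,d\Pi\le\frac{K'\sqrt x}{\eta}\,xV_t'(x).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume $\bf(A_1)$--$\bf(A_4)$. For every $x>0$, problem \eqref{problem} has a unique optimal plan. It has the form $H=mC_-$ with $|m|\le K$. There is a constant $K_0$, depending only on $K$ and $T$, such that a.e.\ on $\{C_->0\}$
\begin{equation}\label{maininequality}
0\le(m_s^*-m_s)\cdot b_s\le\frac{K_0\sqrt{C_{s-}}}{T-s}\,|m_s^*-m_s| .
\end{equation}
Consequently, a.e.,
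\begin{equation}\label{cppi}
\pi_s=m^*_s\,(X_{s-}-k_s)\qquad\text{whenever}\qquad X_{s-}-k_s<B_s\Bigl(\frac{\beta_s(T-s)}{K_0}\Bigr)^2 .
\end{equation}
For one stock with $b>0$, this holds with $m^*_s=1/\ug_s$ and $\beta_s=b_s$.
\end{theorem}

\begin{proof}
Existence, uniqueness and the bound on $m$ are in Proposition \ref{unrestricted}. Put $z_s=\sqrt{C_{s-}}/(T-s)$. Where $z>1$, \eqref{maininequality} holds for any $K_0\ge K$. So let $z\le1$.

By Proposition \ref{neutral}, Lemma \ref{cov} applies with $\kappa(x)=K_1\sqrt x/(T-T')$ for each rational $T'<T$. Let $T'\downarrow s$, and use $|\sqrt{1+j}-1|\le|j|$. We obtain
\[
|\zeta|\le K_1z|w|,\qquad|\log\psi|\le2K_1z|j| .
\]
We have $\psi>1$ only if $-1\le j<0$. Hence $|\psi-1|\le2K_1\exp(2K_1)\,z|j|$. Since $|m|\le K$, condition $\bf(A_1)$ now gives
\begin{equation}\label{small}
|\zeta|\le K'z,\qquad|\psi-1|\le K'z|\gamma|,\qquad\Bigl|\sigma\zeta+\int(\psi-1)\gamma\,d\nu\Bigr|\le K_0z .
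\end{equation}
By Lemma \ref{foc}(ii) and (iii), $L(m^*)\le L(m)$ a.e.\ on $\{C_->0\}$. That is,
\[
(m^*-m)\cdot b\le(m-m^*)\cdot\Bigl(\sigma\zeta+\int(\psi-1)\gamma\,d\nu\Bigr).
\]
With \eqref{small}, this proves \eqref{maininequality}. If $m\ne m^*$, then \eqref{maininequality} forces $\beta\le K_0z$. This proves \eqref{cppi} where $C_->0$. Where $C_-=0$, both sides of the identity vanish.
\end{proof}

\noindent{\bf Remark.} The multiplier $m^*$ depends only on $b$ and on the support of the jumps, and $K_0$ involves no lower bound on their intensity. As an example with several stocks, suppose that the jump vector has support $\prod_i[-g_i,g_i]$, with $0<g_i<1$. Then $\mathcal C=\{m:\sum_ig_i|m_i|\le1\}$ is a polytope. If a single index maximizes $|b_i|/g_i$, then $\beta>0$. In the band \eqref{cppi} the policyholder then trades only that stock, whatever $\sigma$ is.

\subsection{Results on the L\'evy case}

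Let $d=1$, let $W$ be scalar, and let the environment be trivial. Let $b>0$ and $\sigma\ge0$ be constant. Take $\gamma(\xi)=\xi$, where $\nu$ is a measure on $(-1,\infty)\setminus\{0\}$ with
\[
\int\xi^2\,\nu(d\xi)<\infty,\qquad\ug:=-\inf\operatorname{supp}\nu>0 .
\]
Then $\bf(A_1)$ and $\bf(A_2)$ hold, and $m^*=1/\ug$. We keep $\bf(A_3)$ and $\bf(A_4)$, and assume that the deterministic function $y$ is Lipschitz. We consider the optimal plan from $(0,x)$, with $x>0$ arbitrary. Put
\[
\tilde b=b+\sigma\zeta+\int(\psi-1)\xi\,d\nu ,
\]
so that $L(\tilde m)=\tilde m\tilde b$. Define also
\[
\Phi(z)=b-a\sigma^2z+\int\xi\bigl((1+z\xi)^{-a}-1\bigr)d\nu,\qquad m_a=\sup\{z\in[0,m^*):\Phi(z)>0\}.
\]
The function $\Phi$ is continuous and strictly decreasing on $[0,m^*)$, with $\Phi(0)=b$. So $m_a>0$. This is the optimal proportion of an investor with constant relative risk aversion $a$ and no floor \cite{Nutz}.

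\begin{lemma}\label{levy}
In this setting the following hold.
\begin{itemize}
\item[(i)] A.e.\ on $\{C_->0\}$, we have $m_a\le m\le m^*$, $\tilde b\ge0$ and $(m^*-m)\tilde b=0$. In particular, if $m_a=m^*$, then CPPI is optimal at every level of wealth.
\item[(ii)] A.e.\ on $\{C_-=0\}$, we have $\zeta=0$, $\psi=1$ and $\tilde b=b$.
\item[(iii)] For every $\varepsilon>0$, the set $\{s<T/2,\ C_s<\varepsilon\}$ has positive $ds\otimes d\PP$-measure. If $\nu(\{-\ug\})=0$, so does $\{s<T/2,\ 0<C_s<\varepsilon\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Proposition \ref{unrestricted}, $0\le m\le m^*$. If $m<m^*$, then $L(m^*)\le L(m)$ gives $\tilde b\le0$. Lemma \ref{cov} with $\kappa\equiv a$ gives $\tilde b\ge\Phi(m)$. Hence $m\ge m_a>0$. Finally $m\tilde b=L(m)\ge0$, so $\tilde b\ge0$.

(ii) Lemma \ref{cov} and Proposition \ref{neutral} give $\psi=1$. There are only finitely many jumps with $m\xi=-1$. Between two of them, restart the exponential $G$ from $1$. Then $C/G$ is absolutely continuous, with derivative $(\iota-e)/G$. This derivative vanishes a.e.\ on the zero set of $C/G$. So $e=\iota$ and $Y=y$ a.e.\ on $\{C=0\}$. By the occupation time formula, the continuous quadratic variation of the semimartingale $Y-y$ does not charge $\{Y=y\}$. Hence $\zeta=0$ there.

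(iii) Fix $0<\xi_0<\ug$, and call a jump with $\xi\le-\xi_0$ a crash. Crashes have finite positive intensity and are independent of the remaining noise. Let $h(s)$ be the conditional expectation of $C_s$ given all the crashes. Between crashes $h'\le K_2(1+h)$, for a constant $K_2$. By (i), each crash multiplies $h$ by at most $1-m_a\xi_0<1$. With positive probability there are $i$ crashes before time $\eta$, and then
\[
h(\eta)\le\exp(K_2\eta)\bigl(x(1-m_a\xi_0)^i+K_2\eta\bigr).
\]
This is below $\varepsilon$ for $\eta$ small and $i$ large. So $\PP(C_\eta<\varepsilon)>0$, and right-continuity gives the first claim.

If there is no atom, then $1+m\xi>0$ a.e., and $C$ never jumps to zero. A path that goes below $\varepsilon$ must then spend a positive time in $(0,\varepsilon)$.
\end{proof}

\begin{definition}
Let $\QQ\sim\PP$ be a local martingale measure for $R$, with density process $\Lambda$. We say that $\QQ$ \emph{supports} the optimal plan if $u'(s,e_s)=\Lambda_sD_s$ a.e.\ for some adapted, c\`adl\`ag, nonincreasing process $D$.
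\end{definition}

This is the form of the solution in complete markets \cite{HP,EJ}, and the form sought in \cite{GK}.

\begin{theorem}\label{measure}
In the setting of this subsection, the optimal plan is supported by an equivalent local martingale measure if and only if $\lambda:=\nu(\{-\ug\})>0$. In that case one can take
\begin{equation}\label{density}
\Lambda=\mathcal E\Bigl(\int\zeta\,dW+\iint(\bar\psi-1)\,d\tilde N\Bigr),\qquad\bar\psi=\psi+\frac{m^*\tilde b}{\lambda}\one_{\{\xi=-\ug\}},
\end{equation}
and then $D$ decreases only on $\{X=k\}$.
\end{theorem}

\begin{proof}
Suppose that $\lambda=0$ and that $\QQ$ supports the plan. By right-continuity, $Y=\Lambda D$ on $[0,T/2]$, and we work on this interval. The process $G$ is strictly positive, and $\Lambda G$ is a local martingale. We have
\[
d(YG)=D_-\,d(\Lambda G)+\Lambda G\,dD .
\]
By Lemma \ref{foc}(iii), $\int\one_{\{C_->0\}}d(YG)$ is a local martingale. Thus $\int\one_{\{C_->0\}}\Lambda G\,dD$ is a nonincreasing local martingale, and it vanishes. It follows that
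\[
\int\one_{\{C_->0\}}\,dY=\int\one_{\{C_->0\}}D_-\,d\Lambda
\]
is a local martingale. So $m\tilde b\,ds=dA=0$ on $\{C_->0\}$. But by \eqref{small} and Lemma \ref{levy}(i), $m\tilde b\ge m_ab/2$ when $C_-$ is positive and small. This contradicts Lemma \ref{levy}(iii).

Now let $\lambda>0$. We first check that \eqref{density} is a martingale. By Lemma \ref{cov} with $\kappa\equiv a$ and Lemma \ref{levy}(ii), $\zeta$ is bounded, and $|\psi-1|\le K'|\xi|$ for $|\xi|\le\ug/2$. Moreover $\sigma\zeta\le0$, $(\psi-1)\xi\le0$ and $\tilde b\ge0$. Hence $\tilde b\le b$ and $\int|\psi-1||\xi|\,d\nu\le b$. It follows that
\[
\int_0^T\Bigl(\zeta^2+\int\bigl(|\bar\psi-1|^2\wedge|\bar\psi-1|\bigr)d\nu\Bigr)ds
\]
is bounded. A stochastic exponential $\mathcal E(O)$ of a local martingale is a uniformly integrable martingale whenever the compensator of $\langle O^c\rangle+\sum(|\Delta O|^2\wedge|\Delta O|)$ is bounded (L\'epingle and M\'emin \cite{LM}). Since $\bar\psi\ge\psi>0$, the process $\Lambda$ defines a measure $\QQ\sim\PP$. By Girsanov's theorem, the drift of $R$ under $\QQ$ is
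\[
b+\sigma\zeta+\int(\bar\psi-1)\xi\,d\nu=\tilde b-m^*\tilde b\,\ug=0 .
\]

By martingale representation, $dY/Y_-=\zeta\,dW+\int(\psi-1)\,d\tilde N-dA$. The predictable process $A$ does not jump at the points of $N$. So the product formula for stochastic exponentials shows that $D=Y/\Lambda$ satisfies
\[
\frac{dD}{D_-}=-\bigl(dA-m^*\tilde b\,ds\bigr)-\Bigl(1-\frac{\psi}{\bar\psi}\Bigr)(s,-\ug)\;N(ds,\{-\ug\}).
\]
The first term is nonpositive by Lemma \ref{foc}(ii). It vanishes on $\{C_->0\}$, by Lemma \ref{foc}(iii) and Lemma \ref{levy}(i). The second term is nonpositive, and is nonzero only at a worst jump with $\tilde b>0$. At such a jump $m=m^*$ or $C_-=0$, so $C=0$ after it.
\end{proof}

\noindent{\bf Remark.} Under \eqref{density}, the estimates \eqref{small} show that as $C\to0$ at a fixed time before $T$, the price of Brownian risk tends to $0$ and the intensity of the worst jump tends to $\lambda+b/\ug$. At the floor, this measure attributes the whole risk premium to the worst jump.

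\medskip
Finally, let $U_i(x)=x^\delta/\delta$, with $\delta<1$ and $\delta\ne0$. Without the floor, optimal consumption is $\mathcal E(m_aR)$ times a deterministic function of finite variation, where $a=1-\delta$. The OBPI rule of \cite[Theorem 4.2]{GK} multiplies it by a nondecreasing process.

\begin{corollary}\label{obpi}
In the setting of this subsection, let the utilities be of this power type and let $\sigma>0$. There are no constant $m_0\neq0$ and adapted c\`adl\`ag process $\varrho$ of finite variation such that the optimal consumption equals $\varrho\,\mathcal E(m_0R)$ a.e. In particular, the OBPI consumption rule is not optimal for any $x>0$.
\end{corollary}

\begin{proof}
By Lemma \ref{foc}(i), $c=(Y/(\Gamma B))^{-1/(1-\delta)}$ a.e. If also $c=\varrho\,\mathcal E(m_0R)$ a.e., then these two semimartingales agree on $[0,T)$. Their Brownian parts give $\zeta=-(1-\delta)\sigma m_0\ne0$ a.e. But by \eqref{small} and Lemma \ref{levy}(ii) and (iii), $|\zeta|$ is arbitrarily small on sets of positive measure.
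\end{proof}

The corollary applies in particular to the floor $k\equiv0$ of \cite{GK}, with positive labor income, constant coefficients, a positive risk premium and downward Poisson jumps.

\section{Conclusion}

Under $\bf(A_1)$--$\bf(A_4)$, and wherever the program \eqref{LP} has a sharp maximum, optimal portfolio insurance is exactly CPPI on a band above the floor. The multiplier does not depend on preferences. In the L\'evy case, the martingale method describes the solution exactly when the worst jump is an atom, and with power utility and nonzero volatility it does not lead to the OBPI rule.

Two parts of the model of \cite{GK} are not covered: a factor correlated with the stock, which creates a hedging demand, and a floor that depends on past consumption. We do not claim that the band \eqref{cppi} is the largest possible. Outside it we have obtained bounds on the multiplier, not a formula.

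\end{document}
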